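# Mixing Time, Not the Spectral Gap: Sharp Lower Bounds for Distributed Composite Mirror Descent on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed composite stochastic mirror descent (DCSMD) is known to converge at rate $\widetilde O(1/\sqrt T)$ in an arbitrary norm under sub-Weibull noise. The constant in this rate grows with the number $m$ of agents, even when the spectral gap $\gamma$ of the network stays fixed. We determine how much of this growth is unavoidable on fixed bounded-degree expanders and their lazy versions. We consider large $m$, horizons $T\gtrsim\gamma^{-1}\log^2m$, and stepsizes whose mean is at most twice their minimum, which includes the constant and $1/\sqrt{t+1}$ rules at any scale. In Euclidean geometry, the optimal worst-case value of the $k$th largest local error has order $\sqrt{\log(em/k)/(\gamma T)}$, so the median agent is insensitive to $m$. For general mirror maps this fails. For each such network and horizon we construct a noise-free entropic problem, with a tailored norm, on which even the best agent and the network average have error of order at least $\sqrt{\log m/(\gamma T)}$. We prove a high-probability upper bound with the same dependence on $m,\gamma,T$. We also show that, on high-girth expanders and from suitable starting points, a polytope constraint can freeze the method in the standard $\ell_1$ geometry.

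## I. Introduction

Consensus-based optimization methods alternate local descent with averaging over neighbors. Their mirror descent versions adapt the local step to a non-Euclidean geometry [2], [3]. Recently, Yu, Shi and Yuan [1] analyzed DCSMD with an arbitrary norm, a private regularizer at each agent and sub-Weibull noise. They obtained the high-probability rate $\widetilde O(1/\sqrt T)$. The power of $T$ is optimal, but the hidden constant is polynomial in $m$ even on an expander. They also compare the maximum, median and minimum of the local errors, and note that all three obey the same bound up to constants.

This raises two questions. How far can the dependence on the network be reduced? Is the answer the same for the best, the median and the worst agent?

The existing theory is mostly stated through the spectral gap. For dual averaging, Duchi, Agarwal and Wainwright [4] prove the rate $\log(T\sqrt m)/\sqrt{\gamma T}$ and a lower bound of order $1/\gamma$ on the number of iterations. The mirror descent analysis in [2] carries a factor $\sqrt m/\gamma$. Olshevsky [5] shows that the Euclidean method with stepsize $1/\sqrt t$ can depend on the network even asymptotically. Worst-agent performance of Euclidean methods is studied numerically in [6]. Lower bounds for whole classes of Euclidean algorithms [7], [8] involve the network only in a term of order $1/T$. We know of no earlier lower bound for distributed mirror descent whose leading term exceeds $1/\sqrt{\gamma T}$.

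There is a good reason to expect that the gap is the whole story for a typical agent. Near consensus, a smooth mirror map is almost quadratic, and the method behaves like a preconditioned Euclidean one. We show that entropic mirror descent also has stationary states far from this regime. In these states each agent keeps most of its mass on coordinates indexed by nearby vertices. Averaging needs a full mixing time, of order $\gamma^{-1}\log m$, to disperse that mass, so weak local forces can sustain it.

Our contributions are as follows.

- On every large bounded-degree expander, under the stepsize and horizon conditions above, we construct an instance of the model of [1] on which all agents have error $\Omega(\sqrt{\log m/(\gamma T)})$. The agents start from a common point and use exact subgradients. Hence no guarantee for these stepsizes can depend on the network through $\gamma$ alone.
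- In Euclidean geometry, under the same conditions, we find the order of every rank of the local errors. The best and the median agent have the same worst-case order, and the worst agent loses a factor $\sqrt{\log m}$.
- For entropy and the $\ell_1$ norm on high-girth expanders, we give a polytope and starting points at which no agent ever moves, for any stepsizes above $C\gamma/\log m$. On the full simplex, small constant multiples of $\gamma$ already give a small mean error.

**Notation:** We write $[m]=\{1,\dots,m\}$, $J=\frac1m\mathbf 1\mathbf 1^\top$ and $a_+=\max\{a,0\}$. The probability simplex in $\mathbb R^n$ is $\Delta_n$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $\|\cdot\|_2$ denotes the spectral norm when applied to a matrix. Positive constants $c,C$ may change from line to line.

## II. Problem setting

We use the model of [1] with a fixed communication matrix. The objective is divided by $m$, and the strong convexity modulus is normalized to one. The problem is
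$$\min_{x\in\mathcal X}F(x)=\frac1m\sum_{i=1}^m[f_i(x)+\psi_i(x)],$$
where $\mathcal X\subset\mathbb R^n$ is closed and convex. DCSMD is the iteration
$$y_{i,t}=\sum_jW_{ij}x_{j,t},\qquad x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widehat g_{i,t},x\rangle+\psi_i(x)+\frac1{\alpha_t}D_\Phi(x\|y_{i,t})\Big\}.\tag{1}$$
Here $\widehat g_{i,t}=g_{i,t}-\xi_{i,t}$ with $g_{i,t}\in\partial f_i(x_{i,t})$, and $D_\Phi(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$.

**Assumption 1.** $\Phi$ is differentiable and $1$-strongly convex on $\mathcal X$ with respect to $\|\cdot\|$. For each $x\in\mathcal X$, the function $D_\Phi(x\|\cdot)$ is convex.

**Assumption 2.** The functions $f_i,\psi_i$ are convex. Subgradients of $f_i$ have dual norm at most $G$, $\psi_i$ is $G_\psi$-Lipschitz, and $G+G_\psi\le L$. Some minimizer $x^*$ satisfies $D_\Phi(x^*\|x_{i,1})\le R^2$ for all $i$.

**Assumption 3.** Let $\mathcal F_t$ be the history up to step $t$. Then $\mathbb E[\xi_{i,t}|\mathcal F_{t-1}]=0$ and $\mathbb E[\exp\{(\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\}|\mathcal F_{t-1}]\le2$, where $\theta\ge1/2$.

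We write $\kappa=0$ for noise-free instances. They satisfy Assumption 3 for all parameters.

**Assumption 4.** $W$ is doubly stochastic and $\gamma:=1-\|W-J\|_2>0$.

The lower bounds concern the following networks and stepsizes.

**Definition 1.** Let $\eta,\lambda\in(0,1)$. A doubly stochastic matrix $P$ is *$\eta$-sparse* if its diagonal entries and all its nonzero entries are at least $\eta$. It is an *$(\eta,\lambda)$-expander* if also $\|P-J\|_2\le\lambda$. For $\rho\in(0,1]$, put $W_\rho=(1-\rho)I+\rho P$.

For an expander, $W_\rho$ satisfies the network assumption of [1] with $B=1$, and its gap obeys
$$(1-\lambda)\rho\le\gamma\le2\rho.\tag{2}$$
The parameter $\rho$ thus lets us vary $\gamma$ independently of $m$.

**Definition 2.** Positive stepsizes are *balanced* if $\sum_{t\le T}\alpha_t\le2T\min_{t\le T}\alpha_t$. A *late average* is a convex combination of the points $x_{i,t}$, $i\in[m]$, $t\le T$, that gives total weight at least $1/4$ to the times $t>T/2$.

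Every positive multiple of either stepsize rule of [1] is balanced. For balanced stepsizes, the late averages include:

- the ergodic output $\widetilde x_i^T=\frac1T\sum_{t\le T}x_{i,t}$;
- the stepsize-weighted output of [1];
- the last iterate $x_{i,T}$;
- the network average of any of these.

The *error* of a point $x$ is $F(x)-F(x^*)$. We denote the errors of $\widetilde x_1^T,\dots,\widetilde x_m^T$, in decreasing order, by $E_{(1)}\ge\dots\ge E_{(m)}$.

## III. Main results and discussions

We begin with the upper bound that the lower bounds will match. Put
$$\tau_k=\begin{cases}\gamma^{-1}\log(em/k),&\text{if the norm is Euclidean},\\ \gamma^{-1}\log(em),&\text{otherwise}.\end{cases}$$

**Theorem 1.** Let Assumptions 1–4 hold and $\alpha_t=\alpha$. Let $0<\delta<1$ and $T\ge(\log(e^2m/\delta))^{4\theta+1}$. With probability at least $1-\delta$, for all $k\in[m]$,
$$E_{(k)}\le C_\theta\Big[\frac{R^2}{\alpha T}+\alpha(L+\kappa)^2\tau_k+\frac{LR\tau_k}{T}+\alpha\kappa^2\log\frac e\delta\Big].$$
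If $\kappa=0$, this holds surely, for every $T$, with an absolute constant.

For $T\ge\tau_k$, tuning $\alpha$ gives $E_{(k)}\le C_\theta(L+\kappa)R\sqrt{(\tau_k+\log(e/\delta))/T}$. Our main result shows that, in general geometry, the factor $\log m$ is needed at every rank.

**Theorem 2.** Fix $\eta,\lambda$. There are $c,C,m_0>0$ with the following property. Let $P$ be any $(\eta,\lambda)$-expander on $m\ge m_0$ agents, let $W=W_\rho$ and $L,R>0$, and let $T\ge C\rho^{-1}\log^2m$. Then there is a noise-free instance in $\mathbb R^{m+1}$ that satisfies Assumptions 1 and 2 and has a common starting point, on which every late average $x$, for all balanced stepsizes, obeys
$$F(x)-F(x^*)\ge cLR\sqrt{\frac{\log m}{\rho T}}.$$
The mirror map is the entropy in $m$ coordinates and quadratic in the last one. Each $\psi_i$ is a weighted $\ell_1$ distance.

The domain and the norm in Theorem 2 depend on the network and on $L,R,T$, but not on the stepsizes. In Euclidean geometry, only the agents near the top of the ranking pay the logarithm.

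**Theorem 3.** Fix $\eta$. There are $c,C>0$ with the following property. Let $P$ be $\eta$-sparse, $m\ge9$, $W=W_\rho$, $k\in[m]$, $L,R>0$ and $T\ge C\rho^{-1}\log(em/k)$. Then there is a noise-free Euclidean instance on $\mathcal X=\mathbb R^5$, with $\Phi=\frac12\|\cdot\|_2^2$ and a common starting point, that satisfies Assumptions 1 and 2 and on which all balanced stepsizes give
$$E_{(k)}\ge cLR\sqrt{\frac{\log(em/k)}{\rho T}}.$$

Let $\mathcal E_k$ be the infimum over balanced stepsizes of the supremum of $E_{(k)}$ over all noise-free instances satisfying Assumptions 1 and 2. Define $\mathcal E_k^{\rm Euc}$ in the same way, with the norm required to be Euclidean.

**Corollary 1.** Let $P$ be an $(\eta,\lambda)$-expander, $W=W_\rho$, $m\ge m_0$ and $T\ge C\gamma^{-1}\log^2m$. For every $k\in[m]$,
$$\mathcal E_k\asymp LR\sqrt{\frac{\log m}{\gamma T}},\qquad\mathcal E_k^{\rm Euc}\asymp LR\sqrt{\frac{\log(em/k)}{\gamma T}}.$$
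All constants depend only on $\eta$ and $\lambda$.

The next result shows that the mechanism behind Theorem 2 does not require a tailored norm. A convex constraint is enough.

**Theorem 4.** Let $\Phi(x)=\sum_vx_v\log x_v$, let the norm be $\ell_1$, and let $\kappa=0$. The constants below are absolute.

(a) For infinitely many $m$ there are a symmetric $(\frac1{12},\frac9{10})$-expander $P$, a polytope $\mathcal X$ in the relative interior of $\Delta_{m+1}$, and $1$-Lipschitz convex functions $\psi_i$ with the following property. Let $f_i=0$ and $W=W_\rho$, and start each agent at the minimizer of its own $\psi_i$. If $\alpha_t\ge C\rho/\log m$ for all $t$, then no agent ever moves, and every agent has error at least $1/5$.

(b) Let $\mathcal X=\Delta_n$, let the starting points be positive, and let Assumptions 2 and 4 hold. If $\alpha_t=\alpha\le\gamma/(16L)$, then
$$\limsup_{T\to\infty}\frac1m\sum_kE_{(k)}\le\frac{C\alpha L^2}\gamma.$$

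Thus, at the stepsize $C\rho/\log m$, the limiting mean error is $O(1/\log m)$ on the full simplex but can be $1/5$ on a polytope inside it. By Theorem 1, the threshold in (a) has the right order.

**Remark 1.** Averaging on an expander need not contract $\ell_1$-valued functions, as is well known from the theory of nonlinear spectral gaps [9]. This alone gives no lower bound for (1), because the displacements must be produced by mirror steps with bounded subgradients. Section V constructs states that meet this requirement.

**Remark 2.** The lower bounds concern iteration (1). Other algorithms have better network dependence in Euclidean space [7], [8]. We do not claim that the dependence on $\kappa$ in Theorem 1 is optimal.

## IV. Preliminary lemmas and basic estimates

Let $p_{i,t}=x_{i,t+1}-y_{i,t}$ for $t\ge1$, let $p_{i,0}=x_{i,1}-x^*$, and let $\bar x_t=\frac1m\sum_ix_{i,t}$. Define
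$$e_t=\frac1m\sum_i\|x_{i,t}-\bar x_t\|,\quad V_t=\frac1m\sum_iD_\Phi(x^*\|x_{i,t}),\quad\zeta_t=\frac\alpha m\sum_i\langle\xi_{i,t},y_{i,t}-x^*\rangle.$$
The first three lemmas use Assumptions 1–4 and $\alpha_t=\alpha$. The first is the usual descent estimate, as in [1].

**Lemma 1.** For $t\ge1$ we have $\|p_{i,t}\|\le\alpha(L+\|\xi_{i,t}\|_*)$ and
$$\alpha[F(\bar x_t)-F(x^*)]+V_{t+1}\le V_t+3\alpha Le_t+\frac{\alpha^2}m\sum_i(L+\|\xi_{i,t}\|_*)^2+\zeta_t.\tag{3}$$

*Proof.* Drop the indices and write $x^+=x_{i,t+1}$. Optimality in (1) and the three-point identity give, for $u\in\mathcal X$,
$$\alpha\langle\widehat g,x^+-u\rangle+\alpha[\psi_i(x^+)-\psi_i(u)]\le D_\Phi(u\|y)-D_\Phi(u\|x^+)-D_\Phi(x^+\|y).$$
Taking $u=y$ gives $\|p\|^2\le\alpha(\|\widehat g\|_*+G_\psi)\|p\|$, which proves the first claim. Now take $u=x^*$ and use
$$f_i(\bar x)-f_i(x^*)\le G\|\bar x-x\|+G\|x-y\|+\|\widehat g\|_*\|p\|+\langle\widehat g,x^+-x^*\rangle+\langle\xi,y-x^*\rangle,$$
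$$\psi_i(\bar x)\le\psi_i(x^+)+G_\psi\|p\|+G_\psi\|y-\bar x\|.$$
Average over $i$. By convexity and double stochasticity, $\frac1m\sum_i\|y_{i,t}-\bar x_t\|\le e_t$ and $\frac1m\sum_iD_\Phi(x^*\|y_{i,t})\le V_t$. This gives (3). ∎

The next lemma splits the disagreement sum at the mixing time, following [4]. Put
$$b^2=\max_j\frac1T\sum_{t=1}^T(L+\|\xi_{j,t}\|_*)^2,\qquad\omega=\alpha b+\frac{\sqrt2R}T.$$

**Lemma 2.** For every set $S$ of $k$ agents, $\frac1{kT}\sum_{i\in S}\sum_{t\le T}\|x_{i,t}-\bar x_t\|\le3\omega\tau_k$.

*Proof.* Unrolling (1) gives $x_{i,t}-\bar x_t=\sum_{r<t}\sum_j[W^r-J]_{ij}\,p_{j,t-1-r}$. By Lemma 1, $\|p_{j,0}\|\le\sqrt2R$ and Jensen's inequality,
$$\max_j\frac1T\sum_{s=0}^T\|p_{j,s}\|\le\omega,\qquad\frac1T\sum_{s=0}^T\Big(\frac1m\sum_j\|p_{j,s}\|^2\Big)^{1/2}\le\omega.$$
By the first inequality, lag $r$ contributes at most
$$\omega\max_i\sum_j|[W^r-J]_{ij}|\le\omega\min\{2,\sqrt m(1-\gamma)^r\}.$$
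For a Euclidean norm, Cauchy–Schwarz over $S$ and the second inequality also bound this contribution by $\omega\sqrt{m/k}\,(1-\gamma)^r$. Finally, for $M\ge1$, splitting at $r=\lceil\gamma^{-1}\log M\rceil$ gives
$$\sum_{r\ge0}\min\{2,M(1-\gamma)^r\}\le\frac{2\log M+3}\gamma.$$
Apply this with $M=\sqrt m$ or $M=\sqrt{m/k}$. ∎

**Lemma 3.** There is $\sigma=C_\theta\kappa$ such that $\mathbb E[\|\xi_{j,t}\|_*^2|\mathcal F_{t-1}]\le\sigma^2$ and, for $T$ as in Theorem 1,
$$\mathbb P\Big\{\max_j\frac1T\sum_{t\le T}\|\xi_{j,t}\|_*^2>\sigma^2\Big\}\le\frac\delta2.$$

*Proof.* Assumption 3 implies $\mathbb E[\|\xi_{j,t}\|_*^{2q}|\mathcal F_{t-1}]\le2\Gamma(2\theta q+1)\kappa^{2q}$ (see [1]). For $q\ge1$ this is at most $(C_\theta\kappa^2q^{2\theta})^q$.

Rio's inequality [10] states that martingale differences $d_t$ satisfy $\|\sum_td_t\|_{L^q}^2\le(q-1)\sum_t\|d_t\|_{L^q}^2$ for $q\ge2$. Apply it to the centered variables $\|\xi_{j,t}\|_*^2$ with $q=\log(e^2m/\delta)$. The $L^q$ norm of their uncentered average is then at most
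$$C_\theta\kappa^2\big(1+q^{2\theta+1/2}/\sqrt T\big)\le2C_\theta\kappa^2.$$
By Markov's inequality, the average exceeds $2eC_\theta\kappa^2$ with probability at most $e^{-q}$. A union bound over $j$ finishes the proof. ∎

The remaining two lemmas serve the lower bounds. The first says that a nearly harmonic configuration attracts the iterates in finite time.

**Lemma 4.** Let $\phi(u)=u^2/2$ on $\mathbb R$, or $\phi(u)=u\log u-u$ on $(0,\infty)$. Suppose that targets $a_i$, slopes $c_i>0$ and a number $\alpha_0>0$ satisfy
$$|\phi'([Wa]_i)-\phi'(a_i)|\le\alpha_0c_i/2\quad\text{for all }i.\tag{4}$$
From a common point $u_{i,1}=\underline a\le\min_ja_j$, run
$$u_{i,t+1}=\arg\min_u\{\alpha_tc_i|u-a_i|+D_\phi(u\|[Wu_t]_i)\},\qquad\alpha_t\ge\alpha_0.$$
Then $\underline a\le u_{i,t}\le a_i$ for all $i,t$. Moreover, $u_{i,t}=a_i$ for all $i$ as soon as
$$(t-1)\,\alpha_0\min_jc_j/2\ge\max_j\phi'(a_j)-\phi'(\underline a).$$

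*Proof.* In the coordinate $\phi'$, the update moves from $[Wu_t]_i$ toward $a_i$ by $\alpha_tc_i$, and stops if it arrives. In particular, the bound $u_{i,t}\ge\underline a$ persists.

Suppose that $\phi'(a_i)-\Delta\le\phi'(u_{i,t})\le\phi'(a_i)$ for all $i$. Averaging preserves order. It also commutes with a common shift of $\phi'$, which is a translation in the first case and a dilation in the second. So (4) gives
$$\phi'(a_i)-\Delta-\alpha_0c_i/2\le\phi'([Wu_t]_i)\le\phi'(a_i)+\alpha_0c_i/2.$$
After the update, the same two-sided bound holds with $(\Delta-\alpha_0\min_jc_j/2)_+$ in place of $\Delta$. Induction completes the proof. ∎

One extra coordinate rules out small stepsizes. For $0<\tau\le T$, set
$$\alpha_0=\frac R{L\sqrt{\tau T}},\qquad\text{so that}\qquad\alpha_0L^2\tau=LR\sqrt{\tau/T}.\tag{5}$$

**Lemma 5.** Take a noise-free instance that satisfies Assumption 1, with $f_i=0$, $G_\psi\le L/2$ and $D_\Phi(x^*\|x_{i,1})\le R^2/2$. Append a coordinate $z\in\mathbb R$ started at $0$. Use the mirror map $\Phi(x)+z^2/2$, the norm $(\|x\|^2+z^2)^{1/2}$, and $f_i=G|z-R|$ with $G=R/(4\alpha_0T)$.

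The new instance satisfies Assumptions 1 and 2. The old coordinates evolve as before, and the error of $(x,z)$ is at least the old error of $x$. If the stepsizes are balanced and $\min_t\alpha_t<\alpha_0$, then every late average has error at least $\frac18LR\sqrt{\tau/T}$.

*Proof.* We have $G=\frac L4\sqrt{\tau/T}\le L/4$, and the new coordinate adds $R^2/2$ to the initial divergence. Both the objective and the update separate. In the last case, $|z_{i,t}|\le G\sum_t\alpha_t\le R/2$ throughout, so the error is at least $GR/2$. ∎

## V. Deriving the core localization estimates

In this section, coordinates $v$ are indexed by the agents. Row $i$ of a matrix represents the state of agent $i$.

### A. A localized state on every expander

The construction multiplies a Green function by the square of its logarithm. Similar functions of a Green function appear in the theory of optimal Hardy inequalities [11]. Constants in this subsection depend only on $\eta$ and $\lambda$.

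**Proposition 1.** Let $P$ be an $(\eta,\lambda)$-expander with $m\ge m_0$. There are an integer $h\asymp\log m$, a constant $c_1>0$, and positive $m\times m$ matrices $X,w$ with $1/h\le w_{iv}\le1$, such that for all $i,j,v$:

(a) $m^{-C}\le X_{iv}\le C$;

(b) $|[PX]_{iv}-X_{iv}|\le Cw_{iv}X_{iv}$;

(c) $\sum_vw_{iv}^2X_{jv}\le Ch$;

(d) $\sum_vX_{iv}\ge c_1h^3$;

(e) for every vector $x\ge0$,
$$\frac1m\sum_{i,v}w_{iv}\big(|x_v-X_{iv}|-X_{iv}\big)\ge\frac{\|x\|_1}{2h}-\frac{c_1h^2}{16}.$$

*Proof.* Let $\operatorname{dist}(i,v)$ be the least $t$ with $[P^t]_{iv}>0$. Then $[P^t]_{iv}\ge\eta^t$ for every $t\ge\operatorname{dist}(i,v)$. Also $|[P^t]_{iv}-1/m|\le\lambda^t$, so all distances are at most $C\log m$.

Set $h=\lfloor\varepsilon\log m\rfloor$, where $0<\varepsilon\le1/\log(1/\lambda)$ is chosen at the end. The constants $C,c_1$ below do not depend on $\varepsilon$. We take $m$ large enough that $2\le h\le m$. Let
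$$\beta=1-\frac1h,\qquad U=\sum_{t\ge0}\beta^tP^t.$$
Then $U=I+\beta PU$, each row of $U$ sums to $h$, and
$$(\eta/2)^{\operatorname{dist}(i,v)}\le U_{iv}\le\frac hm+\frac1{1-\lambda}\le\bar U:=\frac2{1-\lambda}.\tag{6}$$
Put $s(u)=2+\log(\bar U/u)$ and define
$$s_{iv}=s(U_{iv}),\qquad X_{iv}=U_{iv}s_{iv}^2,\qquad w_{iv}=\frac1h+\frac1{s_{iv}}.$$
The function $us(u)^2$ has derivative $s^2-2s\ge0$, so it is nondecreasing on $(0,\bar U]$. Hence (6) gives (a). It also gives
$$s_{iv}\le C(1+t)\quad\text{whenever }[P^t]_{iv}>0.\tag{7}$$

*Proof of (b).* If $P_{ij}>0$, then $U_{iv}\ge\beta\eta U_{jv}$, so $z=U_{jv}/U_{iv}$ lies in $(0,2/\eta]$. On this interval $z|\log z|$ and $z\log^2z$ are bounded. Therefore
$$|X_{jv}-U_{jv}s_{iv}^2|=U_{iv}\,z\,|\log^2z-2s_{iv}\log z|\le CX_{iv}/s_{iv}.$$
Average this with the weights $P_{ij}$. It remains to bound
$$[PU]_{iv}s_{iv}^2-X_{iv}=\frac{X_{iv}}{h-1}-\mathbf 1_{\{i=v\}}\frac{s_{ii}^2}\beta.$$
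The first term is at most $2X_{iv}/h$. Since $U_{ii}\ge1$ and $s_{ii}\le C$, the second has size at most $CX_{ii}/s_{ii}$.

*Proof of (c).* By (7), $\sum_vX_{jv}\le C\sum_t\beta^t(1+t)^2\le Ch^3$. The key inequality for two different agents is
$$\frac{X_{jv}}{s_{iv}^2}\le U_{jv}+U_{iv}.$$
Indeed, if $U_{jv}\ge U_{iv}$, then $s_{jv}\le s_{iv}$ and the left side is at most $U_{jv}$. Otherwise $X_{jv}\le X_{iv}$ by monotonicity, and it is at most $U_{iv}$. Summing over $v$ gives $\sum_vX_{jv}/s_{iv}^2\le2h$. Now use $w_{iv}^2\le2/h^2+2/s_{iv}^2$.

*Proof of (d).* The set $B=\{v:U_{iv}\ge\lambda^{h/2}\}$ has at most $h\lambda^{-h/2}$ elements. Since $1/m\le\lambda^h$, for $t\ge h$ and large $m$ we have
$$\sum_{v\in B}[P^t]_{iv}\le2h\lambda^{h/2}\le\tfrac12.$$
Hence $\sum_{v\notin B}U_{iv}\ge\frac12h\beta^h\ge h/8$. Outside $B$ we have $s_{iv}\ge\frac h2\log(1/\lambda)$. So (d) holds with $c_1=\log^2(1/\lambda)/32$.

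*Proof of (e).* Let $t_0=\lfloor\log m/(2\log(1/\eta))\rfloor$. Call $(i,v)$ *near* if $\operatorname{dist}(i,v)\le t_0$, and *far* otherwise. Columns of $P^{t_0}$ sum to one, so each $v$ belongs to at most $\eta^{-t_0}\le\sqrt m$ near pairs.

Bound $|x_v-X_{iv}|-X_{iv}$ from below by $-x_v$ on near pairs and by $x_v-2X_{iv}$ on far pairs. The left side of (e) is then at least
$$\Big(\frac{1-m^{-1/2}}h-m^{-1/2}\Big)\|x\|_1-\frac2m\sum_{\rm far}w_{iv}X_{iv}.$$
The coefficient of $\|x\|_1$ is at least $1/(2h)$ for large $m$. For each $i$, (7) gives
$$\sum_{v:\,(i,v)\ \rm far}w_{iv}X_{iv}\le C\sum_{t>t_0}e^{-t/h}\Big[\frac{(1+t)^2}h+1+t\Big]\le Ch^2e^{-t_0/(2h)}.$$
For large $m$ we have $t_0/h\ge1/(4\varepsilon\log(1/\eta))$. Choose $\varepsilon$ so small that the last bound is at most $c_1h^2/32$. ∎

### B. A localized state supported by a constraint

Constants in this subsection are absolute. We use the graphs of Lubotzky, Phillips and Sarnak [12]. For infinitely many $m$, these are connected $6$-regular Cayley graphs on $m$ vertices, with girth at least $\frac23\log_5m$ and all nontrivial adjacency eigenvalues at most $2\sqrt5$ in modulus.

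Let $A$ be the simple random walk matrix of such a graph. Then $P=(I+A)/2$ is a $(\frac1{12},\frac9{10})$-expander. Let $h$ be the largest integer for which the girth exceeds $6h$. Then $h\ge c\log m$ and $m\ge5^{3h}$. A ball $B(i,r)$ contains at most $2\cdot5^r$ vertices.

**Proposition 2.** For large $m$, there is a positive doubly stochastic matrix $a$ whose rows satisfy $a_i(B(i,h/2))\ge0.99$ and, for every $\rho\in(0,1]$,
$$\sum_v(a_{iv}-\mu_v)\log\frac{a_{iv}}{[W_\rho a]_{iv}}\le\frac{C\rho}h\|a_i-\mu\|_1\quad\text{for all }\mu\in\operatorname{conv}\{0,a_1,\dots,a_m\}.\tag{8}$$

*Proof.* Let $[N_t]_{iv}$ be the probability that a non-backtracking walk of length $t$ from $i$ ends at $v$. These matrices are symmetric and stochastic. They satisfy $AN_0=N_1$ and $AN_t=\frac16N_{t-1}+\frac56N_{t+1}$ for $t\ge1$. Moreover,
$$[N_t]_{iv}\le5^{1-\min\{t,3h\}}.\tag{9}$$
For $t\le3h$, this holds because distinct walks have distinct endpoints. For larger $t$, note that the walk on directed edges is doubly stochastic, so its largest probability cannot increase, and that each vertex has six incoming edges.

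Let $\pi_t$ be the probability distribution on $t\ge0$ proportional to $(t+1)^2e^{-20t/h}$, and put $a=\sum_t\pi_tN_t$. Then $\pi_t\le C(t+1)^2/h^3$ for all $t$, and $\pi_t\ge c/h^3$ for $t\le h$. As $h\to\infty$, the tail $\sum_{t>h/2}\pi_t$ tends to $61e^{-10}<0.01$. This gives the claim about balls.

Write $r_{iv}=\min\{\operatorname{dist}(i,v),h\}$. By (9), for $r\le h$ and all $i,j$,
$$a_j(B(i,r))\le\sum_t\pi_t\min\{1,10\cdot5^{r-\min\{t,3h\}}\}\le C(r+1)^3/h^3.$$
Summation by parts gives
$$\sum_v\frac{a_{jv}}{(r_{iv}+1)^2}\le\frac C{h^2}.\tag{10}$$

*Step 1: the logarithm in (8) is almost radial.* The recursion for $N_t$ gives $W_\rho a=\sum_t\pi_t(1+\rho d_t)N_t$, with bounded coefficients $d_t\ge-1/2$. For $t\ge2$,
$$1+2d_t=\tfrac56e^{20/h}\Big(1-\frac1{t+1}\Big)^2+\tfrac16e^{-20/h}\Big(1+\frac1{t+1}\Big)^2.$$
Hence, for all $t,t'\ge0$,
$$|d_t|\le C\Big(\frac1h+\frac1{t+1}\Big),\qquad|d_t-d_{t'}|\le\frac{C|t-t'|}{(t+1)(t'+1)}.\tag{11}$$

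We have $[W_\rho a]_{iv}/a_{iv}=1+\rho\bar d_{iv}$, where $\bar d_{iv}$ is the average of $d_t$ with weights $\pi_t[N_t]_{iv}$. There are two cases.

- If $\operatorname{dist}(i,v)>h$, only times $t>h$ contribute.
- If $\operatorname{dist}(i,v)\le h$, the girth condition allows only $t=r_{iv}$ and $t>5h$. By (9), the latter times have relative weight at most $Ch^35^{-2h}$.

In both cases $|\bar d_{iv}-d_{r_{iv}}|\le C/h$. With $\varrho_{iv}=-\log(1+\rho d_{r_{iv}})$, we obtain
$$\Big|\log\frac{a_{iv}}{[W_\rho a]_{iv}}-\varrho_{iv}\Big|\le\frac{C\rho}h.\tag{12}$$

*Step 2: an upper bound for the radial part.* By vertex transitivity, $\langle\varrho_i,a_i\rangle$ does not depend on $i$. Also $|r_{iv}-r_{jv}|\le r_{ij}$. By (10), (11) and Cauchy–Schwarz,
$$\langle\varrho_i,a_i-a_j\rangle=\langle\varrho_j-\varrho_i,a_j\rangle\le\frac{C\rho\,r_{ij}}{h^2},\qquad\langle\varrho_i,a_i\rangle\le\frac{C\rho}h.\tag{13}$$

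*Step 3: comparison with a bounded function.* Put $\chi_{iv}=1-r_{iv}/h\in[0,1]$. Then $\langle\chi_i,a_i\rangle\ge0.49$. For $j\ne i$, transitivity gives
$$\langle\chi_i,a_i-a_j\rangle=h^{-1}\,\mathbb E[r_{iv}-r_{jv}],$$
where $v$ is the endpoint of a non-backtracking walk from $j$ of random length $t\sim\pi$.

Fix a shortest path from $j$ to $i$. With probability at least $0.99\cdot\frac56=0.825$, we have $t\le h/2$ and the walk does not begin along this path. On that event $r_{jv}=t$. If $\operatorname{dist}(i,j)\le2h$, the girth condition then gives $\operatorname{dist}(i,v)=\operatorname{dist}(i,j)+t$. If $\operatorname{dist}(i,j)>2h$, then $r_{iv}=h$. Either way, $r_{iv}-r_{jv}\ge r_{ij}/2$ on the event. Off the event, the difference is at least $-r_{ij}$. Hence
$$\langle\chi_i,a_i-a_j\rangle\ge\frac{r_{ij}}{5h}.$$

Together with (13), this proves $\langle\varrho_i,a_i-\mu\rangle\le\frac{C\rho}h\langle\chi_i,a_i-\mu\rangle$ for $\mu\in\{0,a_1,\dots,a_m\}$. Both sides are affine in $\mu$, so the inequality holds on the convex hull. Finally, use $\|\chi_i\|_\infty\le1$ and (12). ∎

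## VI. Proofs of main theorems

*Proof of Theorem 1.* Suppose first that $\kappa>0$. Following Bercu and Touati [13], the inequality $e^{u-u^2/2}\le1+u+u^2/2$ shows that, for $\vartheta>0$,
$$\exp\Big\{\vartheta\sum_{t\le s}\zeta_t-\frac{\vartheta^2}2\sum_{t\le s}\big(\zeta_t^2+\mathbb E[\zeta_t^2|\mathcal F_{t-1}]\big)\Big\}$$
is a supermartingale. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. We work on the intersection of this event with the good event of Lemma 3. There $b\le L+\sigma$.

Let $V=\max_{t\le T}V_t$. Cauchy–Schwarz and strong convexity give $\zeta_t^2\le2\alpha^2V_t\cdot\frac1m\sum_i\|\xi_{i,t}\|_*^2$. The second sum in the exponent is therefore at most $4\alpha^2T\sigma^2V$. With $\vartheta=1/(4\alpha^2T\sigma^2)$, we obtain
$$\sum_{t\le s}\zeta_t\le\frac V2+4\alpha^2T\sigma^2\log\frac2\delta\qquad\text{for all }s\le T.$$
If $\kappa=0$, this holds trivially with $\sigma=0$.

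Sum (3) and apply Lemma 2 with $k=m$. For all $s\le T$,
$$\alpha\sum_{t\le s}[F(\bar x_t)-F(x^*)]+V_{s+1}\le Q+\frac V2,$$
where
$$Q=R^2+9\alpha LT\omega\tau_m+\alpha^2Tb^2+4\alpha^2T\sigma^2\log(2/\delta).$$
It follows that $V\le2Q$, and the left side is at most $2Q$.

Let $S$ consist of the $k$ agents with the largest errors. Convexity, the Lipschitz bound and Lemma 2 give
$$E_{(k)}\le\frac1k\sum_{i\in S}[F(\widetilde x_i^T)-F(x^*)]\le\frac{2Q}{\alpha T}+3L\omega\tau_k.$$
The claim follows because $1\le\tau_m\le\tau_k$. ∎

*Proof of Theorem 2.* Let $\tau=\rho^{-1}\log m$ and take $\alpha_0$ from (5). By Lemma 5, it suffices to construct an instance as in that lemma on which every late average has error at least $c\alpha_0L^2\tau$ whenever $\min_t\alpha_t\ge\alpha_0$.

*The instance.* Take $X,w,h$ from Proposition 1. Since $[WX]_{iv}\ge\eta X_{iv}$, part (b) gives
$$\Big|\log\frac{[WX]_{iv}}{X_{iv}}\Big|\le C_2\rho\,w_{iv}\tag{14}$$
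for a constant $C_2$. Let $C_3$ be the constant in part (c), and put
$$\nu=\frac{\alpha_0L}{4C_2\rho},\qquad a_{iv}=\frac{\nu^2}{C_3h}X_{iv},\qquad\underline a=\min_{i,v}a_{iv}.$$
Define
$$\mathcal X=\Big\{x\ge\underline a\mathbf 1:\ \max_i\sum_vw_{iv}^2x_v\le\nu^2\Big\},\qquad\|x\|=\frac1\nu\max_i\sum_vw_{iv}|x_v|,$$
$$\Phi(x)=\sum_v(x_v\log x_v-x_v),\qquad\psi_i(x)=\frac L{2\nu}\sum_vw_{iv}|x_v-a_{iv}|.$$
All agents start at $\underline a\mathbf 1$. By part (c), $\mathcal X$ contains every box $\{\underline a\mathbf 1\le x\le a_j\}$.

*The assumptions.* Each $\psi_i$ is $L/2$-Lipschitz. The entropic divergence is convex in its second argument. For $x\in\mathcal X$ and $u\in\mathbb R^m$,
$$\Big(\sum_vw_{iv}|u_v|\Big)^2\le\Big(\sum_vw_{iv}^2x_v\Big)\sum_v\frac{u_v^2}{x_v}\le\nu^2\langle u,\nabla^2\Phi(x)u\rangle,$$
so $\Phi$ is $1$-strongly convex on $\mathcal X$.

Since $w_{iv}\ge1/h$, each $x\in\mathcal X$ has $\|x\|_1\le\nu^2h^2$. Part (a) then gives $x_v/\underline a\le m^C$. Consequently,
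$$D_\Phi(x\|\underline a\mathbf 1)\le\sum_vx_v\log\frac{x_v}{\underline a}\le C\nu^2h^2\log m\le\frac{CR^2\log^2m}{\rho T}\le\frac{R^2}2,$$
provided that the constant in the condition on $T$ is large enough.

*The iterates.* First ignore the constraint $x\in\mathcal X$. The update then separates over coordinates, with slopes $c_{iv}=Lw_{iv}/(2\nu)$. We have $\alpha_0c_{iv}/2=C_2\rho w_{iv}$, so (14) is exactly (4).

Lemma 4 gives $\underline a\mathbf 1\le x_{i,t}\le a_i$. These points lie in $\mathcal X$, so by induction they are also the constrained iterates. By part (a), Lemma 4 further gives $x_{i,t}=a_i$ once $t-1\ge Ch\rho^{-1}\log m$. This covers all $t>T/2$.

*The error.* Let $x$ be a late average and $x'=C_3h\nu^{-2}x$. By part (d), $\|x'\|_1\ge c_1h^3/4$. The formula for $F$ makes sense at the origin, and $F(x^*)\le F(\underline a\mathbf 1)\le F(0)$ because $\underline a\le a_{iv}$. Applying part (e) to $x'$ gives
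$$F(x)-F(x^*)\ge F(x)-F(0)\ge\frac L{2\nu}\cdot\frac{\nu^2}{C_3h}\cdot\frac{c_1h^2}{16}\ge c\,\alpha_0L^2\tau.\qquad∎$$

*Proof of Theorem 3.* Let $\tau=\rho^{-1}\log(em/k)$ and take $\alpha_0$ from (5). By Lemma 5, we only need an instance on $\mathbb R^4$ for the case $\min_t\alpha_t\ge\alpha_0$.

Measure distances in the undirected graph underlying $P$. Its closed neighborhoods have at most $d=2/\eta$ vertices. Split any $k$ agents into four sets $S_1,\dots,S_4$, possibly empty, each of size at most $k'=\lceil k/4\rceil\le m/3$. Put
$$r=1+\Big\lfloor\log_d\frac m{3k'}\Big\rfloor\asymp\log\frac{em}k,\qquad a_{iv}=\frac{\alpha_0L}{8\rho}\big(r-\operatorname{dist}(i,S_v)\big)_+,$$
with $a_{iv}=0$ when $S_v$ is empty. Let $\psi_i(x)=\frac L4\|x-a_i\|_1$, which is $L/2$-Lipschitz in the Euclidean norm. Start all agents at $0$.

Each column of $a$ has at most $k'd^{r-1}\le m/3$ nonzero entries. Hence $F(x)-F(0)\ge\frac L{12}\|x\|_1$, and $x^*=0$.

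Neighbors' distances to $S_v$ differ by at most one, so $|[Wa]_{iv}-a_{iv}|\le\alpha_0L/8$. This is (4) with slope $L/4$. By Lemma 4, the iterates are nonnegative, and $x_{i,t}=a_i$ for $t-1\ge r/\rho$. This covers all $t>T/2$. Each of the $k$ chosen agents therefore has error at least
$$\frac L{12}\cdot\frac14\cdot\frac{\alpha_0Lr}{8\rho}\ge c\,\alpha_0L^2\tau.\qquad∎$$

*Proof of Corollary 1.* For the upper bounds, apply Theorem 1 with $\kappa=0$ and $\alpha=R/(L\sqrt{\tau_kT})$, noting that $T\ge\tau_k$. The lower bounds follow from Theorems 2 and 3 together with (2). ∎

*Proof of Theorem 4.* (a) Take $P$ and $a$ from Section V-B. Put $a_0=\frac1{2m}\mathbf 1=\frac1{2m}\sum_{i\ge1}a_i$, and define
$$\mathcal X=\Big\{x(\mu)=\Big(\frac\mu2,\,1-\frac{\|\mu\|_1}2\Big):\ \mu\in\operatorname{conv}\{a_0,\dots,a_m\}\Big\},\qquad\psi_i(x(\mu))=\frac12\|\mu-a_i\|_1.$$
Each $\psi_i$ is $1$-Lipschitz and has the unique minimizer $x(a_i)$.

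Suppose that every agent $i$ is at $x(a_i)$. Then $y_{i,t}=x([Wa]_i)$, and both points have last coordinate $1/2$. The point $x(a_i)$ solves (1) provided that
$$\alpha_t\psi_i(x)+\langle\nabla\Phi(x(a_i))-\nabla\Phi(y_{i,t}),\,x-x(a_i)\rangle\ge0\quad\text{for all }x\in\mathcal X.$$
By (8), this holds whenever $\alpha_t\ge C\rho/h$. Since $h\ge c\log m$, no agent moves.

If $\operatorname{dist}(i,j)>h$, the balls $B(i,h/2)$ and $B(j,h/2)$ are disjoint, so $\|a_i-a_j\|_1\ge1.96$. For fixed $j$, this covers all but a fraction $2\cdot5^{-2h}$ of the agents $i$. Thus $F(x(a_j))\ge0.95$ for large $m$. On the other hand, $F(x(a_0))\le3/4$.

(b) Extend each $\psi_i$ to a convex $G_\psi$-Lipschitz function on $\mathbb R^n$. The optimality conditions show that $x_{i,t+1}$ is proportional to $y_{i,t}e^{-\alpha s}$, coordinatewise, for some $\|s\|_\infty\le L$. The iterates stay positive, so Lemma 1 remains valid. Each step multiplies a coordinate of $y_{i,t}$ by a factor within $\epsilon=4\alpha L\le\gamma/4$ of one.

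Fix a coordinate, and let $\mu_t$ and $\varsigma_t$ be its mean and standard deviation over the agents. Then
$$\mu_{t+1}\ge(1-\epsilon)\mu_t,\qquad\varsigma_{t+1}\le(1-\gamma)\varsigma_t+\epsilon(\mu_t+\varsigma_t).$$
Hence $\varsigma_{t+1}/\mu_{t+1}\le(1-\gamma/2)\varsigma_t/\mu_t+2\epsilon$. The means sum to one over the coordinates, so $\limsup_te_t\le4\epsilon/\gamma$. By (3),
$$\frac1m\sum_kE_{(k)}\le\frac{V_1}{\alpha T}+\alpha L^2+\frac{4L}T\sum_{t\le T}e_t.$$
Letting $T\to\infty$ gives the claim. ∎

## VII. Conclusions and discussions

For balanced stepsizes and long enough horizons, we have determined the network dependence of DCSMD on bounded-degree expanders at every rank of the local errors. The polynomial dependence on $m$ in [1] can be reduced to $\sqrt{\log m}$ on these networks. In the generality of that paper it cannot be reduced further, even for the best agent and even without noise. In Euclidean geometry, by contrast, the median agent depends only on the spectral gap.

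Three questions remain open here. We do not know whether strongly unbalanced stepsizes can avoid the logarithm. We have not identified the optimal network factor on an arbitrary graph. We also do not know whether the frozen state of Theorem 4(a) can be reached from a common starting point, as the state in Theorem 2 is.
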